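\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title[Equally weighted points in multi-marginal optimal transport]{On the number of equally weighted points needed in multi-marginal optimal transport with quadratic cost and uniform discrete marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When all the marginals of a multi-marginal optimal transport problem are uniform on $m$ points, the Monge ansatz looks for a coupling made of $m$ equally weighted points. Emami and Pass showed that this can be suboptimal for the quadratic cost, and asked for the error to be quantified. We determine how many equally weighted points are needed to remove the error. In the worst case over the dimension $d$ and the number $N$ of marginals, the threshold is $m^2$. With $o(m^2)$ points, the best coupling can cost $2-o(1)$ times the optimum, although the Monge ansatz itself never loses more than a factor $2$. With $C(\varepsilon)m^2$ points, a factor $1+\varepsilon$ is always attainable, whatever $N$, $d$ and the positions of the atoms. The same threshold holds for each fixed $N\geq3$, where the loss below it can be $2-2/N-o(1)$. Equivalent statements hold for the approximation of Wasserstein barycenters by empirical measures.
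\end{abstract}
\maketitle

\section{Introduction}

Let $\mu_1,\dots,\mu_N$ be compactly supported probability measures on $\R^d$, and let $\Pi(\mu_1,\dots,\mu_N)$ be the set of their couplings. The multi-marginal optimal transport problem with quadratic cost is
\begin{equation}\label{eq:K}
K:=\min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\gamma,\qquad c(x_1,\dots,x_N)=\sum_{i<j}|x_i-x_j|^2 .
\end{equation}
By work of Agueh and Carlier \cite{AC}, it is equivalent to finding a \emph{Wasserstein barycenter}, that is, a minimizer of
\begin{equation}\label{eq:F}
F(\nu):=\frac1N\sum_{i=1}^N W_2^2(\nu,\mu_i).
\end{equation}

Much of the theory concerns the \emph{Monge ansatz}, which restricts \eqref{eq:K} to couplings concentrated on a graph over $x_1$. For absolutely continuous marginals the restriction is harmless, by a theorem of Gangbo and \'Swi\k{e}ch \cite{GS}. Our subject is the case in which every marginal belongs to the set $E_m$ of \emph{$m$-empirical} measures $\frac1m\sum_{a=1}^m\delta_{x^a}$, where repeated points are allowed. The Birkhoff--von Neumann theorem then justifies the ansatz for $N=2$. For $N\geq3$, Friesecke \cite{F} gave counterexamples for costs arising in physics, and Emami and Pass \cite{EP} gave one for the quadratic cost, with $N=m=3$ and $d=2$. Related hardness results are due to Borgwardt and Patterson \cite{BP}. In the experiments of \cite{EP} the relative error of the ansatz never exceeded $4.3\%$, and that paper ends by proposing that this error be quantified rigorously.

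An ansatz which fails invites a repair, and here there is an obvious one. Split each atom into $k$ equal pieces, and match the resulting $n=km$ pieces by permutations. This gives the value
\begin{equation}\label{eq:M}
M_n:=\min\Big\{\int c\,d\gamma:\ \gamma\in\Pi(\mu_1,\dots,\mu_N)\text{ is $n$-empirical}\Big\}.
\end{equation}
Throughout, $n$ is a multiple of $m$. When the atoms of each marginal are distinct, $M_m$ is the minimal Monge cost. Problem \eqref{eq:M} amounts to minimizing $F$ over $E_n$, which is what free-support barycenter methods with uniform weights attempt to do \cite{CD,CCS,HMZ}. We ask how large $n$ must be for $M_n/K$ to be close to $1$.

Three kinds of results bear on this question. First, $M_n\leq2K$, because one of the marginals minimizes $F$ up to a factor $2$; see von Lindheim \cite[Proposition 4.3]{vL} and also Borgwardt \cite{B}. Second, if unequal weights are allowed, then $N(m-1)+1$ points suffice for an exact solution \cite{ABM}. Free weights are also the basis of the enlarged ansatz of Friesecke and V\"ogler \cite{FV}. Third, equally weighted approximations converge as $n\to\infty$, and rates are known in terms of sampling or quantization errors \cite{CCS,HMZ,CMN}. Those estimates are additive and involve the size of the supports, so they do not control $M_n/K$ uniformly.

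In view of the second result, one might expect a large constant times $m$ points to be enough, at least for fixed $N$. We show that the correct order is $m^2$. Let $R(m,n)$ be the supremum of $M_n/K$ over all $N$, all $d$ and all $\mu_1,\dots,\mu_N\in E_m$ with $K>0$, so that $1\leq R(m,n)\leq2$. We prove that
\begin{equation}\label{eq:main}
R(m,n)\to2\quad\text{as }\ \frac n{m^2}\to0,\qquad\qquad R(m,n)\to1\quad\text{as }\ \frac n{m^2}\to\infty .
\end{equation}
Thus, in the worst case, $o(m^2)$ equally weighted points do asymptotically no better than the Monge ansatz, and any larger order than $m^2$ gives an asymptotically exact value.

The first half of \eqref{eq:main} follows from Theorem \ref{thm:lower}, which gives the ratio $2-2/N-\varepsilon$ for each fixed $N\geq3$, in dimension $O(N+\log m)$. For three marginals, for instance, $3m-2$ points with free weights are exact, while $o(m^2)$ points with equal weights can be off by almost one third. The second half is Theorem \ref{thm:upper}. Its main ingredient, Lemma \ref{lem:tails}, says that a barycenter of $m$-empirical measures spends almost none of its cost on moving tiny masses over long distances, uniformly in $m$, $N$ and $d$.

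Several ideas are borrowed from other subjects. The counterexamples use vector-valued flows and a calibration, as in the approach of Marchese and Massaccesi to Steiner trees \cite{MM}. They are built on a lattice simplex, a known source of integrality gaps \cite{V}, which we combine with random lifts \cite{AL} and a local sparsity estimate of the kind used in \cite{ABLT}. The proof of Lemma \ref{lem:tails} adapts the ball growth of Jerrard \cite{J} and Sandier \cite{S}, in a combinatorial form close to that of Goemans and Williamson \cite{GW}. Beyond the basic properties of $W_2$, the proofs rely only on linear programming duality and the Birkhoff--von Neumann theorem.

\section{Counterexamples for couplings with $o(m^2)$ points}

We first record the relations
\begin{equation}\label{eq:basic}
K=N^2\min F,\qquad M_n=N^2\min_{E_n}F,\qquad M_n\leq2K .
\end{equation}
The first two come from $c(x)=N\min_y\sum_i|x_i-y|^2$. In one direction, push a coupling forward by the mean of the $x_i$. In the other, glue optimal plans from $\nu$ to the $\mu_i$; if $\nu\in E_n$, these plans can be taken to be permutations, since $E_m\subset E_n$. The inequality follows from $\frac1N\sum_jF(\mu_j)\leq2K/N^2$.

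From now on \emph{all measures are multiplied by $m$}, and $W_2^2$, $F$, $K$ and $M_n$ denote the corresponding unnormalized costs. Ratios are unchanged. Each of the $m$ atoms of a marginal now has mass $1$, and the couplings allowed in \eqref{eq:M} are those whose weights are multiples of $1/k$, where $k=n/m$.

\begin{theorem}\label{thm:lower}
For every $N\geq3$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $d\geq N+3$ and $n$ is a multiple of $m$ with
\[
n\leq\delta\,m^{2-\frac4{d-N+2}},
\]
then there are $\mu_1,\dots,\mu_N\in E_m$ on $\R^d$, each with $m$ distinct atoms, for which $K>0$ and
\[
M_n\geq\Big(2-\frac2N-\varepsilon\Big)K .
\]
In particular, when $d\geq N+3+\log m$ this holds for all multiples $n$ of $m$ with $n\leq\mathrm e^{-4}\delta m^2$.
\end{theorem}

The marginals will agree except at a bounded number of points. A cheap coupling spreads the discrepancy thinly over a large network, and saves cost at each junction of the network. A coupling whose weights are at least $1/k$ can afford to use only a small part of the network. Small parts are nearly forests, and on a forest almost all the savings are lost.

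We need three lemmas. An \emph{$L$-lift} of a graph $G_0$ is obtained by replacing each vertex by $L$ vertices lying over it, and each edge by a perfect matching between the corresponding sets.

\begin{lemma}\label{lem:lift}
Let $G_0$ be a finite simple graph and let $0<\alpha<1$. There is $\delta_0>0$ such that, for every $L$, some $L$-lift of $G_0$ has the following property: every set of $s\leq\delta_0L$ edges touches at least $(1-\alpha)s$ vertices.
\end{lemma}

\begin{proof}
Let $G_0$ have $v_0$ vertices, let $\delta_0\leq1/2$, and choose the matchings independently and uniformly. Any given $s\leq\delta_0L$ pairs of vertices are all edges with probability at most $(2/L)^s$. For $w<(1-\alpha)s$, the probability that some $w$ vertices span at least $s$ edges is therefore at most
\[
\binom{v_0L}{w}\binom{w^2}{s}\Big(\frac2L\Big)^s\leq\Big(\frac{\mathrm ev_0L}{w}\Big)^w\Big(\frac{2\mathrm ew}{L}\Big)^s\leq(2\mathrm e^2v_0\delta_0^{\alpha})^s .
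\]
The sum over $1\leq w<s$ and over $s$ is less than $1$ when $\delta_0$ is small.
\end{proof}

\begin{lemma}\label{lem:draw}
Let $h\geq3$. A graph with $E$ edges can be drawn in $\R^h$, with distinct vertices and straight edges of length at most $D=8(16E)^{2/(h-2)}$, so that edges with no common vertex are at distance at least $1$.
\end{lemma}

\begin{proof}
Place the vertices independently and uniformly in the unit ball, and put $t=2/D$. Parametrize each edge affinely by $[0,1]$, and take a grid in $[0,1]$ with mesh at most $t/2$ and at most $4/t$ points. If two edges come within distance $t$, then two of their grid points come within distance $2t$. For two edges with no common vertex and a fixed pair of parameters, this has probability at most $(4t)^h$. Indeed, one of the four endpoints has a coefficient at least $1/2$, and we may condition on the other three. So each such pair of edges comes within distance $t$ with probability at most $256(4t)^{h-2}=E^{-2}$. With positive probability no pair does, and we dilate by $1/t$.
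\end{proof}

Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Let $Q\subset\R^N$ be the subspace of vectors with coordinate sum zero, and let $[a]$ be the orthogonal projection of $a\in\R^N$ onto $Q$. Besides the Euclidean norm $|a|$, we use on $Q$ the norm $\|a\|=\sum_{i<j}|a_i-a_j|$. It satisfies $|a|\leq\|a\|$.

\begin{lemma}\label{lem:calib}
For each $\eta>0$ there is $C_\eta$, depending only on $N$ and $\eta$, such that all $a^1,\dots,a^N\in Q$ with $\sum_ra^r=0$ satisfy
\[
2(N-1)\sum_ra^r\cdot e_r\leq(1+\eta)\sum_r\|a^r\|+C_\eta\Delta,\qquad\text{where }\ \Delta:=\sum_r|a^r|-2\max_r|a^r| .
\]
\end{lemma}

\begin{proof}
The triangle inequality gives $\Delta\geq0$. If $\Delta=0$, its equality case gives $a^r=s_r\theta$ for some $\theta\in Q$ and numbers $s_r$ with sum zero. Since $\|\theta\|\geq(N-1)(\max_i\theta_i-\min_i\theta_i)$, we then have
\[
2(N-1)\sum_rs_r\theta_r\leq(N-1)(\max_i\theta_i-\min_i\theta_i)\sum_r|s_r|\leq\sum_r\|a^r\| .
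\]
Hence $\Delta$ is positive on the compact set where $\sum_r\|a^r\|=1$ and $2(N-1)\sum_ra^r\cdot e_r\geq1+\eta$. The lemma follows by homogeneity.
\end{proof}

\begin{example}\label{ex}
Fix integers $q\geq2$, $L\geq1$ and $h=d-N\geq3$.

\emph{The graph.} Let $V$ and $U$ be the sets of vectors in $\Z_{\geq0}^N$ with coordinate sums $q$ and $q-1$, respectively. Let $G_0$ be the bipartite graph joining each $u\in U$ to $u+e_1,\dots,u+e_N\in V$. Let $G$ be the $L$-lift given by Lemma \ref{lem:lift} with $\alpha=q^{-1/2}$. Call its vertices over $V$ \emph{sites}, and its vertices over $U$ \emph{cells}.

A \emph{terminal} is a pair $t=(x,i)$ with $x\in V$ and $x\cdot e_i=0$. Since $|U|=\binom{q+N-2}{N-1}$, the number of terminals is
\begin{equation}\label{eq:T}
T=N\binom{q+N-2}{N-2}=\frac{N(N-1)}q|U| .
\end{equation}
Enlarge $G$ to a graph $G^+$ as follows. Each terminal $t=(x,i)$ becomes a new site. For each of the $L$ sites $v$ over $x$, add a new vertex, called a \emph{link}, adjacent to $t$ and $v$. Then $G^+$ is bipartite, with the sites on one side and the cells and links on the other. Every site can reach the terminal $(qe_1,2)$ through at most $q$ cells and two links. So any two sites are joined by a path through at most $2q+4$ cells and links.

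\emph{The points.} Put $B=4Nq$. By Lemma \ref{lem:draw}, there is a drawing $p$ of $G^+$ in $\R^h$ with edges of length at most $BD$, in which edges with no common vertex are at distance at least $B$. Subdivide each edge into $J=\lceil qB^2D^2\rceil$ equal steps. Set $b(v)=x$ if $v$ is a site over $x$, and $b(t)=x+q^{1/4}e_1$ if $t=(x,i)$ is a terminal. For each site $v$, define
\[
P_v=\{b(v)\}\times\{\text{subdivision points, endpoints included, of the edges at }v\}\subset\R^N\times\R^h ,
\]
and let $o_v=(b(v),p(v))\in P_v$. Sites with a common neighbor have different values of $b$, so the sets $P_v$ are disjoint. Let $P$ be their union.

\emph{The marginals.} Put $\beta_0=1+N|U|+T$ and suppose that $m\geq\beta_0|P|$. Choose an integer-valued measure $\beta$ on $P$, of total mass $m+T/N$, which gives mass at least $\beta_0$ to every point. Define
\[
\mu_i=\beta-\sum_{x\in V:\ x\cdot e_i=0}\delta_{o_{(x,i)}},\qquad i=1,\dots,N .
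\]
Each $\mu_i$ is a sum of $m$ unit masses.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We estimate $K$ and $M_n$ for Example \ref{ex}, and choose the parameters at the end.

\emph{Step 1: a cheap coupling.} By \emph{moving} mass $s$ from $y$ to $y'$ in the $i$-th marginal, we mean adding, with weight $s$, the $N$-tuple whose $i$-th entry is $y'$ and whose other entries are $y$. This adds $s\delta_y$ to every marginal, adds a further $s(\delta_{y'}-\delta_y)$ to the $i$-th, and costs $s(N-1)|y-y'|^2$. Moving mass $s$ along a whole edge, in $J$ steps within one $P_v$, costs at most $s(N-1)/q$.

For each $u\in U$ and each cell $g$ over $u$, give weight $1/L$ to the tuple
\[
\big((u+e_1,p(g)),\dots,(u+e_N,p(g))\big).
\]
These tuples cost $N(N-1)|U|$ in total. The $i$-th entry lies in $P_v$, where $v$ is the neighbor of $g$ over $u+e_i$. Move its mass along the edge to $o_v$. A site $v$ over $x$ thus receives mass $1/L$ in the $i$-th marginal if $x\cdot e_i\geq1$, and none otherwise. In the latter case, move mass $1/L$ in the $i$-th marginal from $o_{(x,i)}$ to $o_v$ through their link. This uses two edges and one step of length $q^{1/4}$.

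The $i$-th marginal of the resulting measure is $\beta'-\sum_{x\cdot e_i=0}\delta_{o_{(x,i)}}$, where $\beta'$ does not depend on $i$. The routes carry total mass $N|U|+T$, and each visits a point at most once, so $\beta'\leq\beta_0\leq\beta$ pointwise. Placing $\beta-\beta'$ on the diagonal gives a coupling of the $\mu_i$ at no extra cost. By \eqref{eq:T},
\begin{equation}\label{eq:Kup}
K\leq N(N-1)|U|\Big(1+\frac1q\Big)+(N-1)T\Big(\sqrt q+\frac2q\Big)\leq N(N-1)|U|\Big(1+\frac{3N}{\sqrt q}\Big).
\end{equation}

\emph{Step 2: from a coupling to a flow.} Let $\gamma$ attain $M_n$. We attach a vector $a_f\in Q$ to each edge $f$ of $G^+$. Starting from zero, each tuple $(x_1,\dots,x_N)$ in the support of $\gamma$, of weight $s$, contributes as follows.

Suppose first that $c(x_1,\dots,x_N)<B^2$. For each $i$, choose an edge which gives rise to the point $x_i$ in the definition of $P$. These edges pairwise share a vertex. As $G^+$ is bipartite, they all share one vertex. If it is a site, the tuple contributes nothing. If it is a cell or link $g$, then for each neighbor $v$ of $g$ we add $s\big[\sum_{i:\,x_i\in P_v}e_i\big]$ to $a_{gv}$. The norms $\|\cdot\|$ of these contributions sum to $2s$ times the number of pairs $i<j$ for which $x_i$ and $x_j$ lie in different sets $P_v$. Each such pair has $|x_i-x_j|^2\geq2$ if $g$ is a cell, and $|x_i-x_j|^2\geq\sqrt q$ if $g$ is a link.

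Suppose next that $c(x_1,\dots,x_N)\geq B^2$. For each $i\geq2$, take a path from the site of $x_1$ to the site of $x_i$ through at most $2q+4$ cells and links. Whenever it passes from a site $v$ through $g$ to a site $v'$, add $-s[e_i]$ to $a_{gv}$ and $s[e_i]$ to $a_{gv'}$. The norms of these contributions sum to at most $2s(N-1)^2(2q+4)\leq sB^2/\sqrt q$.

In both cases the cost of the tuple pays for its contributions in the inequality
\begin{equation}\label{eq:flowcost}
\sum_{f\in G}\|a_f\|+\frac{\sqrt q}2\sum_{f\in G^+\setminus G}\|a_f\|\leq M_n ,
\end{equation}
where the sums run over edges. The vectors $a_f$ sum to zero at each cell and each link. At a site $v$ they sum to $[\sum_i\mu_i(P_v)e_i]$. This is $-[e_i]$ if $v$ is a terminal $(x,i)$, and zero otherwise.

For a cell $g$ over $u$, let $a_g^r$ be the vector on its edge to the site over $u+e_r$. Using these balance conditions, first at the cells and then at the sites and links, we obtain
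\begin{equation}\label{eq:trace}
\sum_{\text{cells }g}\sum_ra_g^r\cdot e_r=\sum_{\text{sites }v\text{ of }G}b(v)\cdot\sum_{f\in G,\,f\ni v}a_f=-\sum_{(x,i)}x\cdot[e_i]=\frac{Tq}N=(N-1)|U| .
\end{equation}

\emph{Step 3: the flow is nearly supported on a forest.} The weights of $\gamma$ are multiples of $1/k$, so every nonzero $a_f$ has $\|a_f\|\geq1/k$. By \eqref{eq:flowcost} and \eqref{eq:basic}, at most $2kK$ edges of $G$ carry a nonzero vector. Assume that
\begin{equation}\label{eq:small}
2kK\leq\delta_0L .
\end{equation}
Then Lemma \ref{lem:lift} applies to the set $\{f\in G:|a_f|>\lambda\}$ for every $\lambda>0$. Integrating over $\lambda$ gives
\[
\sum_{w}\ \max_{f\in G,\,f\ni w}|a_f|\geq(1-q^{-1/2})\sum_{f\in G}|a_f| ,
\]
where $w$ runs over the vertices of $G$. Put $\Delta_w=\sum|a_f|-2\max|a_f|$, the sum and the maximum being over the edges of $G$ at $w$. Every edge has two ends, so $\sum_w\Delta_w\leq2q^{-1/2}\sum_{f\in G}|a_f|$. At a site $v$ of $G$, the balance condition gives $\Delta_v\geq-\sum_{f\notin G,\,f\ni v}|a_f|$. Therefore, by \eqref{eq:flowcost},
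\[
\sum_{\text{cells }g}\Delta_g\leq\frac2{\sqrt q}\sum_{f\in G}\|a_f\|+\sum_{f\in G^+\setminus G}\|a_f\|\leq\frac{2M_n}{\sqrt q}.
\]
Summing Lemma \ref{lem:calib} over the cells and using \eqref{eq:trace}, we conclude that
\begin{equation}\label{eq:Mlow}
2(N-1)^2|U|\leq\Big(1+\eta+\frac{2C_\eta}{\sqrt q}\Big)M_n .
\end{equation}

\emph{Step 4: choice of parameters.} By \eqref{eq:Mlow} and \eqref{eq:basic}, $K>0$. Choose $\eta$ small and then $q$ large, so that \eqref{eq:Kup} and \eqref{eq:Mlow} give $M_n>(2-2/N-\varepsilon)K$. This fixes $\delta_0$, $B$, $\beta_0$ and the bound \eqref{eq:Kup} in terms of $N$ and $\varepsilon$.

The graph $G^+$ has $O(L)$ edges, so $\beta_0|P|\leq C_1L^{1+4/(h-2)}$ for some $C_1=C_1(N,\varepsilon)\geq1$ which is independent of $h\geq3$. We may therefore take
\[
L=\big\lfloor C_1^{-1}m^{1-4/(h+2)}\big\rfloor .
\]
The hypothesis of the theorem reads $1\leq k\leq\delta m^{1-4/(h+2)}$. For small $\delta=\delta(N,\varepsilon)$, it implies both $L\geq1$ and \eqref{eq:small}. Finally, $K$ and $M_n$ depend continuously on the atoms, so a small perturbation makes the atoms distinct and preserves the strict inequalities.
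\end{proof}

\section{Existence of nearly optimal couplings with $O(m^2)$ points in $\R^d$}

We now show that the order $m^2$ is always sufficient.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. For all $N$, $d$ and $m$, all $\mu_1,\dots,\mu_N\in E_m$ on $\R^d$, and all multiples $n$ of $m$ with $n\geq C(\varepsilon)m^2$,
\[
M_n\leq(1+\varepsilon)K .
\]
\end{theorem}

In this section $C$ denotes an absolute constant, which may change from line to line. By \eqref{eq:basic} we may assume that $K>0$. Let $\nu$ be a finitely supported barycenter, and rescale $\R^d$ so that $F(\nu)=1$. Recall that the measures have total mass $m$. Put
\[
K_i=W_2^2(\nu,\mu_i),\qquad H_i=K_i+2,\qquad\text{so that}\qquad\frac1N\sum_iK_i=1,\quad\frac1N\sum_iH_i=3 .
\]
Write $\mu_i=\sum_{u=1}^m\delta_{x_i^u}$. Gluing optimal plans along $\nu$, we obtain a finite set $\Omega$, a measure $\gamma$ on $\Omega$ of full support and mass $m$, and maps $Y:\Omega\to\R^d$ and $v_i:\Omega\to\{1,\dots,m\}$. The map $Y$ has law $\nu$, every set $\{v_i=u\}$ has mass $1$, and $X_i:=x_i^{v_i}$ satisfies $\int|X_i-Y|^2=K_i$. Integrals are with respect to $\gamma$ unless another measure is shown.

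We shall use one marginal $\mu_j$ with $K_j\leq2$ as a reference. Given such a $j$, write $v=v_j$, $z_u=x_j^u$ and $Z=X_j$. Then $\int|Y-Z|^2\leq2$ and $\int|X_i-Z|^2\leq2H_i$. By the Birkhoff--von Neumann theorem, we can number the atoms of each of the other marginals so that
\begin{equation}\label{eq:match}
\sum_u|x_i^u-z_u|^2\leq2H_i .
\end{equation}

\begin{lemma}\label{lem:tails}
For every $\varepsilon\in(0,1/2)$ there is $\Lambda$, depending only on $\varepsilon$, such that the numbers
\[
\tau_i:=\int_{\{|X_i-Y|^2>\Lambda H_i\}}|X_i-Y|^2
\]
satisfy $\frac1N\sum_i\tau_i\leq\varepsilon$.
\end{lemma}

\begin{proof}
Fix any $j$ with $K_j\leq2$, and let $\eta\in(0,1/2)$.

\emph{Step 1: potentials.} Minimizing $F$ among measures on the finite set $\operatorname{supp}\nu$ is a linear program, whose unknowns are $N$ plans with a common, free marginal. Its dual provides functions $\varphi_i$ on $\{1,\dots,m\}$ and $\psi_i$ on $\operatorname{supp}\nu$ with
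\begin{equation}\label{eq:dual}
\sum_i\psi_i=0,\qquad\varphi_i(u)+\psi_i(y)\leq|x_i^u-y|^2,\qquad\varphi_i(v_i)+\psi_i(Y)=|X_i-Y|^2\ \text{ on }\Omega .
\end{equation}
Define
\[
p_i(u)=\int_{\{v=u\}}\psi_i(Y),\qquad b(u)=\int_{\{v=u\}}|Y-Z|^2,\qquad s_i(u)=\varphi_i(u)+p_i(u).
\]
By \eqref{eq:dual}, $\sum_us_i(u)=K_i\geq0$ and $s_i(u)\leq2|x_i^u-z_u|^2+2b(u)$. Hence $\sum_u|s_i(u)|\leq12H_i$, and the weights
\[
w_i(u):=b(u)+|s_i(u)|+\int_{\{v=u\}}|X_i-Z|^2
\]
satisfy $\sum_uw_i(u)\leq15H_i$.

For $y\in\operatorname{supp}\nu$, \eqref{eq:dual} gives $\psi_i(y)\leq\psi_i(Y)+|X_i-y|^2$ on $\Omega$. Integrating over $\{v=u\}$, we get
\begin{equation}\label{eq:psi}
\psi_i(y)\leq p_i(u)+2|y-z_u|^2+2w_i(u).
\end{equation}
Putting $y=Y$, integrating over $\{v=u'\}$ and then exchanging $u$ and $u'$, we get
\begin{equation}\label{eq:lip}
|p_i(u)-p_i(u')|\leq4\big(|z_u-z_{u'}|^2+w_i(u)+w_i(u')\big).
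\end{equation}

Let $G_i=p_i(v)-\psi_i(Y)$, a function on $\Omega$. By \eqref{eq:dual},
\begin{equation}\label{eq:ident}
\sum_iG_i=0,\qquad|X_i-Y|^2+G_i=p_i(v)-p_i(v_i)+s_i(v_i).
\end{equation}
Moreover,
\begin{equation}\label{eq:G}
-2|Y-Z|^2-2w_i(v)\ \leq\ G_i\ \leq\ \eta|X_i-Y|^2+\frac4\eta\big(|Y-Z|^2+b(v)\big).
\end{equation}
The lower bound is \eqref{eq:psi}. For the upper bound, \eqref{eq:dual} gives, for $\omega,\omega'\in\Omega$,
\begin{align*}
\psi_i(Y(\omega'))-\psi_i(Y(\omega))&\leq|X_i(\omega)-Y(\omega')|^2-|X_i(\omega)-Y(\omega)|^2\\
&\leq\eta|X_i(\omega)-Y(\omega)|^2+\frac2\eta|Y(\omega)-Y(\omega')|^2,
\end{align*}
and we integrate over $\omega'\in\{v=v(\omega)\}$.

\emph{Step 2: growing clusters.} For $A\subset\{1,\dots,m\}$ and $u,u'\in A$, let $\rho_A(u,u')$ be the least value of $\sum_l|z_{u_l}-z_{u_{l+1}}|^2$ over all chains in $A$ from $u$ to $u'$. A \emph{clustering} $r$ is a partition of $\{1,\dots,m\}$, together with a radius $r(A)>0$ for each class $A$, such that $\rho_A\leq2r(A)$ on $A\times A$ and $b\leq r(A)$ on $A$. Its \emph{size} is $\sum_Ar(A)$. We write $r(u)$ for the radius of the class of $u$, and set
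\[
O(r)=\{|Y-Z|^2>r(v)\}\subset\Omega .
\]

Any clustering $r_0$ can be grown into a family $(r_t)_{t\geq0}$ as follows. Each radius evolves by $\dot r=r$, and we put $y_t(u)=\int_0^tr_{t'}(u)\,dt'$. Whenever two indices $u,u'$ in different classes satisfy $y_t(u)+y_t(u')=|z_u-z_{u'}|^2$, we merge their classes and add the radii. At all times
\[
\rho_A(u,u')+y_t(u)+y_t(u')\leq2r_t(A)\qquad\text{for every class $A$ and all }u,u'\in A .
\]
Indeed, between mergers both sides grow at the rate $2r_t(A)$. At a merger, we join two chains through the pair which caused it, and add the two inequalities. So $r_t$ is a clustering, and its size is $\mathrm e^t$ times that of $r_0$. The merging rule, and the fact that $r_t(u)$ increases at least at the rate $r_t(u)$, give
\begin{equation}\label{eq:growth}
\int_{\{t:\ u,u'\text{ in different classes}\}}\big(r_t(u)+r_t(u')\big)\,dt\leq|z_u-z_{u'}|^2,\qquad\int_{\{t:\ r_t(u)<a\}}r_t(u)\,dt\leq a
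\end{equation}
for all $u,u'$ and all $a\geq0$.

\emph{Step 3: a clustering common to all marginals.} For $S\geq3$, let $g(S)$ be the infimum of $\int_{O(r)}|Y-Z|^2$ over clusterings of size at most $S$. Singletons with radii $b(u)+1/m$ form one such clustering. The function $g$ is nonincreasing, with values in $[0,2]$. Let $\Theta=\mathrm e^{1/\eta}(1+15\eta^{-2})$. For some integer $0\leq l\leq2\eta^{-2}$, the number $S=3\Theta^l$ satisfies $g(S)-g(\Theta S)\leq\eta^2$. Fix a clustering $r$ of size at most $S$ for which $O:=O(r)$ satisfies
\begin{equation}\label{eq:sat}
\int_O|Y-Z|^2\leq g(\Theta S)+2\eta^2 .
\end{equation}

\emph{Step 4: the estimate for one marginal.} Fix $i$. Add $\sum_{u\in A}w_i(u)$ to each radius $r(A)$, and grow the resulting clustering. By \eqref{eq:match}, $\int|z_v-z_{v_i}|^2\leq8H_i$. Apply \eqref{eq:growth} with $u=v$, $u'=v_i$ and $a=|Y-Z|^2$, integrate over $\Omega$, and average over $t\in[0,1/\eta]$. We find a time at which the clustering, which we denote by $r^i$, has the following property. If $O_i=O(r^i)$, and $D_i$ is the union of $O_i$ and the set where $v$ and $v_i$ lie in different classes, then
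\begin{equation}\label{eq:bdry}
\int_{D_i}\big(r^i(v)+r^i(v_i)\big)\leq C\eta H_i .
\end{equation}
Also $O_i\subset O$, the size of $r^i$ is at most $\mathrm e^{1/\eta}(S+15H_i)$, and $r^i(A)\geq\sum_{u\in A}w_i(u)$ for each of its classes $A$.

Summing \eqref{eq:lip} along a chain without repetitions shows that $p_i$ oscillates by at most $16r^i(A)$ on $A$. Let $\hat p_i$ be constant on each class, and equal to $p_i$ at one of its points. Since $v$ and $v_i$ have the same law, $\hat p_i(v)-\hat p_i(v_i)$ has integral zero. It vanishes outside $D_i$, so \eqref{eq:bdry} gives
\[
\int_{D_i}\big(p_i(v)-p_i(v_i)\big)\leq C\eta H_i .
\]
We have $|s_i(v_i)|\leq r^i(v_i)$ everywhere, and $G_i\geq-4r^i(v)$ outside $O_i$ by \eqref{eq:G}. Thus \eqref{eq:ident} and \eqref{eq:bdry} yield
\begin{equation}\label{eq:one}
\int_{D_i}|X_i-Y|^2+\int_{O_i}G_i\leq C\eta H_i .
\end{equation}
Outside $D_i$, the same bounds and \eqref{eq:ident} give
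\begin{equation}\label{eq:inside}
|X_i-Y|^2\leq21\,r^i(v)\leq21\,\mathrm e^{1/\eta}(S+15)H_i .
\end{equation}

\emph{Step 5: averaging.} We claim that $\int_{O\setminus O_i}|Y-Z|^2\leq2\eta^2H_i$. If $H_i\geq\eta^{-2}$, this holds because the integral is at most $2$. Otherwise $r^i$ has size at most $\Theta S$, and the claim follows from \eqref{eq:sat}. On $O$ we have $b(v)\leq|Y-Z|^2$, so the upper bound in \eqref{eq:G} gives $\int_{O\setminus O_i}G_i\leq17\eta H_i$.

We may therefore replace $O_i$ by $O$ in \eqref{eq:one}. The set $O$ does not depend on $i$, and $\sum_iG_i=0$. Averaging over $i$ gives
\[
\frac1N\sum_i\int_{D_i}|X_i-Y|^2\leq C\eta .
\]
Taking $\eta=\varepsilon/C$ and using \eqref{eq:inside} proves the lemma, with $\Lambda\leq\exp(C\varepsilon^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\varepsilon\in(0,1/2)$ and take $\Lambda$ from Lemma \ref{lem:tails}. We may assume that $\Lambda\geq1/\varepsilon$. Suppose that
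\[
k=n/m\geq\Lambda m/\varepsilon^2 .
\]
We construct a random measure $\nu'$, made of $n$ points of mass $1/k$, with $\E F(\nu')\leq1+C\varepsilon$. By \eqref{eq:basic}, this proves the theorem.

Choose the reference index $j$ so that $K_j+\tau_j/\varepsilon\leq2$. Define
\[
\Omega_i=\{|X_i-Z|^2>8\Lambda H_i\},\qquad t_i=\int_{\Omega_i}|X_i-Z|^2 .
\]
On $\Omega_i$, the larger of $|X_i-Y|^2$ and $|Y-Z|^2$ is at least $|X_i-Z|^2/4$, which exceeds both $\Lambda H_i$ and $\Lambda H_j$. Hence $t_i\leq4(\tau_i+\tau_j)$, and
\begin{equation}\label{eq:ti}
\frac1N\sum_it_i\leq12\varepsilon .
\end{equation}

\emph{Step 1: sampling.} Let $\theta=\lceil\varepsilon k\rceil/k\in[\varepsilon,2\varepsilon]$. For each $u$, draw $(1-\theta)k$ points of $\Omega$ from the probability measure $\gamma|_{\{v=u\}}$, all independently. Let $\xi$ give mass $1/k$ to each point drawn, and set
\[
\nu'=Y_\#\xi+\theta\mu_j,\qquad\zeta=\xi-(1-\theta)\gamma .
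\]
Then $v_\#\zeta=0$ and $\E|\zeta|\leq2\gamma$. For every function $f$ on $\Omega$, independence gives
\begin{equation}\label{eq:var}
\E\Big(\int f\,d\zeta\Big)^2\leq\frac1k\int f^2 .
\end{equation}

Fix $i$. We send $Y_\#\xi$ to $(X_i)_\#\xi$ by the plan $(Y,X_i)_\#\xi$, at expected cost at most $K_i$. It remains to send the reserve $\theta\mu_j$ to $\mu_i-(X_i)_\#\xi$. For this we need a nonnegative $m\times m$ matrix with row sums $\theta$ and column sums $\theta-(v_i)_\#\zeta$.

\emph{Step 2: a signed correction.} In $L^2(\gamma|_{\Omega\setminus\Omega_i})$, let $h$ be the orthogonal projection of $d\zeta/d\gamma$ onto the space of functions of the form $f_1(v)+f_2(v_i)$. Extend $h$ by zero on $\Omega_i$. Then $h\gamma$ and $\zeta|_{\Omega\setminus\Omega_i}$ have the same images under $v$ and under $v_i$. The space onto which we project is deterministic and has dimension at most $2m$. Applying \eqref{eq:var} to an orthonormal basis gives
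\begin{equation}\label{eq:h}
\E\int h^2\leq\frac{2m}k\leq\frac{2\varepsilon^2}\Lambda .
\end{equation}
Define the signed measure
\[
\sigma=\Big(\frac\theta2-h\Big)\gamma-\zeta|_{\Omega_i}.
\]
The matrix $\frac\theta2I+(v,v_i)_\#\sigma$ has the required row and column sums.

Since $\int_{\Omega\setminus\Omega_i}|X_i-Z|^4\leq16\Lambda H_i^2$, the Cauchy--Schwarz inequality and \eqref{eq:h} give
\begin{equation}\label{eq:sigcost}
\E\int|X_i-Z|^2\,d|\sigma|\leq C\varepsilon H_i+2t_i .
\end{equation}
Since $(h-\theta/2)_+\leq2h^2/\theta$ and $\gamma(\Omega_i)\leq t_i/(8\Lambda H_i)$, the negative part of $\sigma$ satisfies
\begin{equation}\label{eq:signeg}
\E\,\sigma^-(\Omega)\leq\frac{4\varepsilon}\Lambda+\frac{t_i}{4\Lambda H_i}\leq4\varepsilon^2+\frac{\varepsilon t_i}{4H_i}.
\end{equation}

\emph{Step 3: removing the negative part.} Suppose that $\sigma^-(\Omega)\leq\theta/4$. Write $I_{u,u'}$ for the matrix with a single entry $1$, in position $(u,u')$. Replace each term $-sI_{u,u'}$ coming from a point of $\sigma^-$ by
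\[
s\,(I_{u',u}-I_{u,u}-I_{u',u'}).
\]
This preserves the row and column sums. The resulting matrix is nonnegative, because at most $\theta/2$ is taken from the diagonal. By \eqref{eq:match},
\[
|z_{u'}-x_i^u|^2\leq3|z_u-x_i^{u'}|^2+12H_i .
\]
So the cost of this matrix is at most
\[
\theta H_i+3\int|X_i-Z|^2\,d|\sigma|+12H_i\,\sigma^-(\Omega).
\]
By \eqref{eq:sigcost} and \eqref{eq:signeg}, this quantity has expectation at most $C(\varepsilon H_i+t_i)$.

By \eqref{eq:signeg} and Markov's inequality, the remaining event $\mathcal B=\{\sigma^-(\Omega)>\theta/4\}$ has probability at most $16\varepsilon+t_i/H_i$. On $\mathcal B$ we use the triangle inequality through $\mu_j$:
\[
W_2^2(\nu',\mu_i)\leq2\int|Y-Z|^2\,d\xi+4H_i\leq6H_i+2\Big|\int|Y-Z|^2\,d\zeta\Big| .
\]
Split the last integral according to whether $|Y-Z|^2\leq\Lambda H_j$. By \eqref{eq:var}, its absolute value has expectation at most $\sqrt{8\Lambda/k}+2\tau_j\leq C\varepsilon$. Thus $\mathcal B$ also contributes at most $C(\varepsilon H_i+t_i)$ to the expected cost.

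Altogether, $\E\,W_2^2(\nu',\mu_i)\leq K_i+C(\varepsilon H_i+t_i)$. The measure $\nu'$ is the same for every $i$. Averaging over $i$ and using \eqref{eq:ti} gives $\E F(\nu')\leq1+C\varepsilon$.
\end{proof}

\begin{corollary}\label{cor}
For every $\varepsilon\in(0,1)$ there are constants $\delta(\varepsilon),C(\varepsilon)>0$ such that the following hold whenever $n$ is a multiple of $m$.
\begin{enumerate}
\item If $n\geq C(\varepsilon)m^2$, then for every finite family of $m$-empirical measures, in any dimension, some $\nu\in E_n$ satisfies $F(\nu)\leq(1+\varepsilon)\min F$.
\item If $n\leq\delta(\varepsilon)m^2$, then for some finite family of $m$-empirical measures, every $\nu\in E_n$ satisfies $F(\nu)\geq(2-\varepsilon)\min F>0$.
\end{enumerate}
In particular, \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
By \eqref{eq:basic}, the first statement is Theorem \ref{thm:upper}. For the second, apply Theorem \ref{thm:lower} with $\varepsilon/2$ in place of $\varepsilon$, with $N=\lceil4/\varepsilon\rceil$, and with $d\geq N+3+\log m$.
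\end{proof}

\section{Discussion}

Two observations help to place these results.
\begin{enumerate}
\item The case $n=m$ of Theorem \ref{thm:lower} shows that the small errors seen in \cite{EP} do not reflect the worst case. There is no conflict with those experiments, which concern random marginals with three atoms. Our examples are large and highly structured, and their marginals are very close to one another compared with their diameter. This is the regime in which additive error bounds say least.
\item The two proofs locate the threshold for the same reason. In Example \ref{ex}, a bounded amount of mass is shared among a number of cells comparable to $m$ (in high dimension), so weights of order $1/m$ are needed. In \eqref{eq:h}, the sampling error only has to be corrected in a space of dimension $2m$, so weights much smaller than $1/m$ are enough. Lemma \ref{lem:tails} excludes the remaining possibility, that still smaller weights matter because they travel very far.
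\end{enumerate}

Some questions remain open. Our proof gives $C(\varepsilon)\leq\exp(C\varepsilon^{-3})$, which is unlikely to be optimal, and we have not described $R(m,n)$ when $n/m^2$ tends to a positive constant. For fixed $N$ and $n=o(m^2)$, we have not shown that $2-2/N$ is the exact limit of the worst ratio over all dimensions. Finally, for fixed $N$ and fixed $d\geq N+3$, Theorems \ref{thm:lower} and \ref{thm:upper} place the critical exponent of $m$ between $2-4/(d-N+2)$ and $2$. It would be interesting to determine it, and to find its value in dimensions two and three.

\end{document}
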